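# Limits of End-to-End Learned Warm-Starts for Nondegenerate Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned warm-start can remove most of the Douglas-Rachford (DR) iterations needed to solve a parametric quadratic program (QP). We bound how many iterations a ReLU network of a given size can remove, whatever its weights. We consider analytic families of nondegenerate QPs whose local DR matrix has simple nonzero eigenvalues. After a generic small perturbation of the family, we prove an explicit lower bound on the iteration count of all warm-starts within a bounded distance of the solution. For generic one-parameter affine families with a fixed constraint matrix and a sufficiently wide complementarity margin, we determine the optimal count among warm-starts inside that margin. The formula is exact up to an additive constant, with high probability, at every fixed depth. It involves the whole DR spectrum, and the optimal networks cancel slow modes by making deliberate errors in fast ones. In a portfolio example, one architecture can remove 99% of the iterations, but removes at most 1% when fitted to the solutions by least squares. Our upper bounds are existence results and do not analyze training.

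## 1 Introduction

We ask how much a neural network warm-start can shorten DR splitting on a parametric QP. Sambharya et al. (2023) train such a network by differentiating through $k$ DR iterations, and report savings of 30% to 90% of the iterations. Their theory addresses the gap between training and test loss. It leaves open how small the loss can be for a network of a given size, and how much is gained by training through the solver.

When only the vectors of a strictly convex QP vary, the solution is piecewise affine, and a large enough network represents it exactly. When the matrices vary, as in their vehicle example, the solution map is typically curved. A predictor with $p$ affine pieces then has error of order $p^{-2}$ at best. If DR converges at rate $\rho$, this suggests that a network saves at most $2\log p/\log(1/\rho)$ iterations.

The true limit can be much larger. Only the error along the slow eigenvectors of DR survives many iterations, and these eigenvectors rotate with the parameter. An error placed in the fast directions can therefore cancel several Taylor coefficients of the slow error. We count how many.

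**Contributions.** All results concern analytic, nondegenerate families with simple nonzero DR eigenvalues. There are $n$ variables, $m$ constraints and $d$ parameters. A network with $L$ hidden layers of width $w$ has $p=(w+1)^L$.

- We prove a lower bound on the iteration count for generically perturbed families and warm-starts at bounded distance from the solution (Theorem 1). It caps the savings at $((d+1)!\,(m+n))^{1/d}\log p/\log(1/\rho)+O(1)$ iterations, with high probability.
- For generic one-parameter affine families with a fixed constraint matrix and a wide complementarity margin, we give matching bounds for warm-starts inside the margin (Theorem 3 and Proposition 4). They hold at every accuracy and every fixed depth. At high accuracy, with a single dominant eigenvalue, the approximation order is $2r$ instead of $2$, where $r$ is the number of variables plus active constraints.
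- We construct portfolio problems on which the best weights remove almost all iterations, while least-squares weights for the same architecture remove almost none (Theorem 6).

## 2 Related work

**Learning warm-starts.** Sambharya et al. (2024) extend the end-to-end framework to general fixed-point methods and prove PAC-Bayes bounds. They also show by example that equally distant warm-starts can converge at different speeds. Wu et al. (2026) train ReLU warm-starts through ADMM for multiparametric QPs. Karg and Lucia (2020) represent piecewise affine QP solutions exactly by ReLU networks.

**Limits of warm-starts.** The closest lower bounds are those of Pan et al. (2026). They nearly determine how many stored solutions a nearest-neighbor warm-start needs for projected gradient descent, in terms of a single convergence rate. Arisaka and Li (2023) use two instances and one trainable scalar to show that solution error can be a poor surrogate for iteration count. Wang et al. (2026) show that initial error norms do not determine solver work. The preprint arXiv:2612.46403 gives a Kolmogorov-width bound for learned coarse spaces. To our knowledge, no earlier result determines the best iteration count for a network of given depth and width.

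**Tools.** The local affine behavior of DR is well known (Boley, 2013; Liang et al., 2017). The $p^{-2}$ barrier for approximating curved functions comes from counting affine pieces (Telgarsky, 2016; Yarotsky, 2017). Our local predictors are Hermite–Padé approximants, and our normality condition follows Mahler (1968). Our networks use digit extraction (Bartlett et al., 1998) outside a small exceptional set (Lu et al., 2021). Lemma 9 is a variant of the estimates for "good" functions of Kleinbock and Margulis (1998). Lemma 11 uses the secular equation of a rank-one update (Golub, 1973).

## 3 Warm-start framework

**Problem formulation.** Let $\theta$ be uniform on $\Theta=[0,1]^d$, and consider

$$
\text{minimize }\ \tfrac12x^TPx+c^Tx\qquad\text{subject to }\ Ax+s=b,\quad s\ge0,
$$

with $x\in\mathbf R^n$ and $s\in\mathbf R^m$. The data are real-analytic in $\theta$ on a neighborhood of $\Theta$. A *segment* is a family with $d=1$, constant $A$, and affine $(P,c,b)$. On a segment, giving the network $\theta$ is equivalent to giving it the QP data.

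**Douglas-Rachford splitting.** Put

$$
M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},\qquad q=(c,b),\qquad J=(I+M)^{-1}.
$$

With $\Pi$ the projection onto $\mathbf R^n\times\mathbf R^m_+$, one iteration is

$$
T_\theta(z)=z+\Pi(2u-z)-u,\qquad u=J(z-q).
$$

The maps $T_\theta$ and $z\mapsto 2u-z$ are nonexpansive, and the iterates converge to a fixed point (Lions and Mercier, 1979). A primal-dual solution $(x^\star,y^\star,s^\star)$ corresponds to the fixed point $z^\star=(x^\star,y^\star+s^\star)$.

**Regular families.** Let $\mathcal A$ and $\mathcal I$ be the active and inactive constraints, and put $r=n+|\mathcal A|$. Let $D$ be the orthogonal projector onto the space $\mathcal E$ spanned by the $x$-coordinates and the active multiplier coordinates. The local DR matrix is

$$
G=I-D+(2D-I)J.
$$

It has rank $r$ (Lemma 8). We call a family *regular* if the following hold throughout $\Theta$:

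1. The QP is feasible, $P\succ0$, the set $\mathcal A$ is constant, and the active rows of $A$ are linearly independent.
2. The *margin* $B^\star=\min_{\theta,j}(y_j^\star+s_j^\star)$ is positive. If $m=0$, we set $B^\star=\infty$.
3. The matrix $G(\theta)$ has $r$ distinct nonzero eigenvalues $\lambda_1(\theta),\dots,\lambda_r(\theta)$.

We fix analytic, nowhere vanishing left eigenvectors $v_i(\theta)$, obtained by transport along rays (Kato, 1966, Sec. II.4.2). They may be complex. We write

$$
a_i=\log(1/|\lambda_i|),\qquad \rho=\max_i|\lambda_i|.
$$

**Predictors.** For $p\ge2$, let $\mathcal H_p$ consist of the maps $h:\Theta\to\mathbf R^{n+m}$ that are affine on each cell of a finite partition into convex cells, where every axis-parallel line meets at most $p$ cells.

A *network* has $L$ hidden ReLU layers of width $w$ and an affine output layer. Its activation patterns define convex cells. Along a line, each layer splits an interval into at most $w+1$ intervals. Hence the network lies in $\mathcal H_p$ for $p=(w+1)^L$, and we always use this value of $p$ for networks.

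**Learning task.** The loss is $\ell_\theta(z)=\|T_\theta(z)-z\|_2$, which is nonincreasing along the iterates. We study the iteration count and the end-to-end risk,

$$
\tau_\epsilon(\theta,h)=\min\{k\ge0:\ell_\theta(T_\theta^kh(\theta))\le\epsilon\},
\qquad
R_k(h)=\mathbf E\,\ell_\theta(T_\theta^kh(\theta)).
$$

Constants $C$ may change from line to line. They may depend on the family, on a stated radius $B$, and, in upper bounds, on $L$. They never depend on $w$, $p$, $\epsilon$, $k$ or the weights.

## 4 Iteration bounds

For $1\le i\le r$ and a multi-index $\alpha\in\mathbf N^d$, define

$$
t_{i\alpha}(\theta)=\frac{\log(1/\epsilon)-|\alpha|\log p}{a_i(\theta)}.
$$

This is the time that mode $i$ needs to reduce an error $p^{-|\alpha|}$ to $\epsilon$. Our bounds use the order statistic

$$
\Phi_K(\theta;p,\epsilon)=\text{the $(K+1)$-th largest of the numbers }t_{i\alpha}(\theta),
$$

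counted with multiplicity. The interpretation is that $K$ free coefficients can cancel the $K$ most costly Taylor terms, but not the next one.

**Theorem 1.** *Fix a regular family and put $K=(d+1)(m+n)$. Replace $A$ by $\sigma A$ and $q$ by $q+\tilde q$, where $\tilde q$ is a vector polynomial of degree at most $K$. For almost every $(\sigma,\tilde q)$ near $(1,0)$ and every $B<\infty$, there is a constant $C$ such that*

$$
\mathbf P\big(\|h-z^\star\|_2\le B\ \text{ and }\ \tau_\epsilon\le\Phi_K-t\big)\le Ce^{-t/C}
$$

*for all $p\ge2$, $h\in\mathcal H_p$, $\epsilon>0$ and $t\ge0$.*

Here $z^\star$ and $\Phi_K$ refer to the perturbed family. The radius $B$ is arbitrary, so the iterates may pass through incorrect active sets.

A constant warm-start needs at most $\log(1/\epsilon)/\log(1/\rho)+O(1)$ iterations. The next result bounds the possible improvement on this count.

**Corollary 2.** *In the setting of Theorem 1, let $\kappa$ be the least integer with $\binom{\kappa+d}{d}>K$. Every $h\in\mathcal H_p$ with $\|h-z^\star\|_2\le B$ on $\Theta$ satisfies*

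$$
\mathbf E\,\tau_\epsilon\ge \mathbf E\,\frac{\log(1/\epsilon)-\kappa\log p}{\log(1/\rho)}-C.
$$

*Moreover, $\kappa\le((d+1)!\,(m+n))^{1/d}$. If $d=1$ then $\kappa=2(m+n)$, and if $d\ge2(m+n)-1$ then $\kappa=2$.*

**Matching bounds for one parameter.** Let $d=1$, and write $\operatorname{ord}_\xi$ for the order of vanishing at $\xi$. A regular family is *normal* if, for every $\xi\in\Theta$ and every affine $h$ with values in the complexification of $\mathcal E$,

$$
\sum_i\operatorname{ord}_\xi(v_i^Th)\le2r-1\quad(h\ne0),
\qquad
\sum_i\operatorname{ord}_\xi\big(v_i^T(h-z^\star)\big)\le2r.
\tag{1}
$$

These conditions say that finitely many determinants are nonzero.

Let $\nu\in\mathbf N^r$ with $|\nu|\le2r$. By the first condition in (1), the linear equations

$$
\operatorname{ord}_\xi\big(v_i^T(h_{\xi,\nu}-z^\star)\big)\ge\nu_i,\quad i=1,\dots,r,
\qquad
h_{\xi,\nu}(\theta)=z^\star(\xi)+h_0+(\theta-\xi)h_1,
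\tag{2}
$$

have full row rank in the unknowns $h_0,h_1$, taken in the complexification of $\mathcal E$. We select the minimum-norm solution, which is analytic in $\xi$. Define $B_0=\max_{\xi,\nu}\|h_0\|_2$. We call the margin *wide* if $B^\star>B_0$.

**Theorem 3.** *Consider a regular, normal family with $d=1$.*

*(a) If the family is a segment, then for all $p\ge2$, $h\in\mathcal H_p$, $\epsilon>0$ and $t\ge0$,*

$$
\mathbf P\big(\|h-z^\star\|_2<B^\star\ \text{ and }\ \tau_\epsilon\le\Phi_{2r}-t\big)\le Ce^{-t/C}.
$$

*(b) Suppose the margin is wide. For every $L\ge1$ there is a constant $C$ with the following property. For all $w\ge C$ and $\epsilon,\eta>0$, some network of depth $L$ and width $w$ satisfies*

$$
\mathbf P\big(\|h-z^\star\|_2<B^\star\ \text{ and }\ \tau_\epsilon\le\max\{\Phi_{2r},0\}+C\big)\ge1-\eta.
$$

*(c) Without the wide-margin assumption, part (b) holds with $\Phi_{2r}(\theta;p,\epsilon)$ replaced by $\Phi_r(\theta;p,p\epsilon)$.*

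Suppose one eigenvalue strictly dominates the others in modulus on $\Theta$. Then, for $\epsilon\le p^{-C}$,

$$
\Phi_{2r}=\frac{\log(1/\epsilon)-2r\log p}{\log(1/\rho)}.
$$

Thus the optimal approximation order is $2r$, and part (c) gives order $r+1$ with any positive margin. At moderate accuracy, the $2r$ cancellations are shared among several modes, as in reverse water-filling.

**Proposition 4.** *For almost every segment, there is a finite set of parameter values with the following property. On any compact interval avoiding this set, regularity conditions 1 and 2 imply condition 3 and normality.*

Any regular, normal segment can be given a wide margin. Indeed, adding a constant to all active multipliers and inactive slacks only shifts $(c,b)$ by a constant vector. This increases $B^\star$ and preserves $G$, normality and $B_0$.

Normality and a wide margin also survive small perturbations. When all constraints are active, $2r=2(m+n)$, so Theorem 3(b) attains the bound of Theorem 1.

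The same formula controls the training objective.

**Corollary 5.** *Consider a regular, normal segment with a wide margin, and let $k\ge1$. Let $\Psi(\theta)$ be the $(2r+1)$-th largest of the numbers $|\lambda_i(\theta)|^kp^{-j}$, $j\ge0$. Among networks of depth $L$ and width $w\ge C$ with $\mathbf P(\|h-z^\star\|_2<B^\star)\ge1/2$,*

$$
C^{-1}\min_\theta\Psi(\theta)\le\inf_hR_k(h)\le C\max_\theta\Psi(\theta).
$$

**Scope.** The constants can grow quickly with the dimension of the QP, and our networks have large weights. We do not prove that gradient descent finds them. We also do not prove Theorem 3(a) for warm-starts outside the margin.

## 5 Examples

### 5.1 Portfolio optimization

Consider a long-only portfolio with a one-factor risk model, where $\theta$ is the variance of the factor:

$$
\text{minimize }\ \tfrac12x^T(\Sigma+\theta ff^T)x+c(\theta)^Tx
\qquad\text{subject to }\ x\ge0.
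$$

For $n\ge2$ and $\gamma,\sigma\in(0,1)$, take

$$
\Sigma=\operatorname{diag}(\gamma^2,2,3,\dots,n),\qquad
f=(\gamma,1,\dots,1),\qquad
c(\theta)=-P(\theta)\mathbf 1-\sigma f.
$$

This is a segment. A *regression network* is one whose output layer minimizes $\mathbf E\|h-z^\star\|_2^2$, given its hidden layers. This includes every least-squares optimal network.

**Theorem 6.** *For every $\delta\in(0,1/2)$, there are $n,\gamma,\sigma$ such that the following hold for each $L\ge1$ and all sufficiently large $w$. Put $\epsilon=p^{-2n}$ and $k_\epsilon=\log(1/\epsilon)/\log(1/\rho)$.*

*(a) The constant warm-start $(\mathbf 1,\mathbf 1)$ has $\tau_\epsilon=k_\epsilon+O(1)$.*

*(b) Some network has $\tau_\epsilon\le\delta k_\epsilon+C$ with probability at least $1-\delta$.*

*(c) Every regression network has $\tau_\epsilon\ge(1-\delta)k_\epsilon-C$ with probability at least $1-\delta$.*

*(d) For $k=\lceil2n\log_2p\rceil$, some network has $R_k\le C2^{-k}$, while every regression network has $R_k\ge C^{-1}2^{-\delta k}$.*

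In this example the solution path lies on a line. Regression keeps its predictions on that line, and the gain comes from leaving it.

### 5.2 Several parameters

For every fixed $d$, the bound on $\kappa$ in Corollary 2 is asymptotically sharp over $\mathcal H_p$. The predictors below are piecewise affine maps on a grid. We do not claim that networks with the same $p$ realize them.

**Proposition 7.** *Fix $d$. For each integer $\kappa\ge1$ there is an analytic $P(\theta)$ of size $n\le\kappa^d/(d+1)!+O(\kappa^{d-1})$ with the following property. For $m=0$ and any analytic $c$, the family is regular. Moreover, for each integer $p\ge2$, some $h\in\mathcal H_p$ with $\|h-z^\star\|_2\le C$ satisfies*

$$
\tau_\epsilon\le\frac{\log(1/\epsilon)-\kappa\log p}{\log(1/\rho)}+C
\qquad\text{for all }\theta\text{ and all }\epsilon\le p^{-3\kappa}.
$$

## Appendix A. Proofs

### A.1 Local dynamics

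**Lemma 8.** *For a regular family, $z^\star=Zq$, where $Z$ is analytic and depends only on $(P,A,\mathcal A)$. Also $\bar\rho:=\max_\theta\rho(\theta)<1$, and*

$$
\ker G=\bigcap_i\ker v_i^T=\{(A_{\mathcal I}^Ty,0,y)\},
\tag{3}
$$

*in the coordinate order $(x,\mathcal A,\mathcal I)$. If $\|z-z^\star\|_2<B^\star$ and $k\ge1$, then uniformly in $\theta$,*

$$
\ell_\theta(T_\theta^kz)\asymp\max_i|\lambda_i|^k\,|v_i^T(z-z^\star)|.
\tag{4}
$$

*Proof.* At $z^\star$, the projected vector is $2u-z=(x^\star,y^\star-s^\star)$. By nonexpansiveness, its multiplier coordinates keep their signs in the open ball of radius $B^\star$, and this ball is invariant. On the ball,

$$
T_\theta z=Gz-(2D-I)Jq.
$$

The fixed point is unique and attracts all iterates, so $G^k\to0$. Hence $\bar\rho<1$ and $Z=-(I-G)^{-1}(2D-I)J$.

With $u=Je$, we have $Ge=Du+(I-D)Mu$. This vanishes exactly when $Du=0$, which gives the last expression in (3). Thus $G$ has rank $r$, and condition 3 makes it diagonalizable. This completes (3). Finally, expand $(G-I)G^k(z-z^\star)$ in eigenvectors and use the compactness of $\Theta$ to obtain (4). ∎

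### A.2 A criterion for lower bounds

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a real polynomial $g$ of degree at most $N$, a convex body $Q\subset\mathbf R^d$, and a subset $S\subseteq Q$ of positive measure,

$$
\sup_Q|g|\le(4d|Q|/|S|)^N\sup_S|g|.
$$

**Lemma 9.** *Let $\mathcal F$ be a finite-dimensional space of complex-valued analytic functions on $\Theta$. For every sufficiently large $N$ there is a constant $C$ with the following property. Let $Q\subseteq\Theta$ be a cube of side $\Delta\le\eta^N/C$, and let $S\subseteq Q$ satisfy $|S|\ge\eta|Q|$. Then*

$$
\sup_Q|\partial^\alpha g|\le C\eta^{-N}\Delta^{-|\alpha|}\sup_S|g|
\qquad(g\in\mathcal F,\ |\alpha|\le N).
$$

*In addition, every analytic $W\not\equiv0$ satisfies $|\{|W|\le x\}|\le Cx^{1/C}$ for some $C$ and all $x>0$.*

*Proof.* At each point, finitely many derivatives determine an element of $\mathcal F$. By compactness, for a fixed norm on $\mathcal F$ and all large $N$,

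$$
\|g\|\le C\max_{|\alpha|\le N}|\partial^\alpha g(\theta)|\qquad\text{for every }\theta\in\Theta.
\tag{5}
$$

Let $\tilde g$ be the Taylor polynomial of degree $N$ at the center of $Q$, and put $X=\sup_Q|\tilde g|$. Scaling gives $\Delta^{|\alpha|}\sup_Q|\partial^\alpha\tilde g|\le CX$. By (5), $\|g\|\le C\Delta^{-N}X$. Taylor's theorem then gives

$$
\Delta^{|\alpha|}\sup_Q|\partial^\alpha(g-\tilde g)|\le C\Delta^{N+1}\|g\|\le C\Delta X.
$$

Applying the Remez inequality to the real and imaginary parts of $\tilde g$ yields

$$
X\le C\eta^{-N}\big(\sup_S|g|+\Delta X\big).
$$

The assumption on $\Delta$ lets us absorb the last term, which proves the first claim.

For the second claim, take $\mathcal F=\operatorname{span}W$ and suppose $\{|W|\le x\}$ has measure $\eta>0$. This set fills a fraction at least $\eta$ of some cube in a grid of side $\Delta\asymp\eta^N$. The first claim and (5) give $1\le C\eta^{-N-N^2}x$. ∎

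At each iteration, $\Pi$ acts as a diagonal zero-one matrix with ones on the $x$-coordinates. We call such a matrix a *pattern*. Applying a prescribed sequence $\mathbf D$ of $k_0$ patterns from $z$ gives

$$
z^{k_0}-z^\star=U_{\mathbf D}z+V_{\mathbf D}q,
$$

where $U_{\mathbf D}$ and $V_{\mathbf D}$ are analytic and depend only on $(P,A,\mathcal A)$. For an affine map $h$, put

$$
g_i^h=v_i^T(U_{\mathbf D}h+V_{\mathbf D}q).
$$

A set $\Lambda$ of pairs $(i,\alpha)$ is a *staircase* if $(i,\alpha)\in\Lambda$ and $|\alpha'|<|\alpha|$ imply $(i,\alpha')\in\Lambda$. A *certificate* for $(\mathbf D,\Lambda)$ consists of analytic functions $\gamma_{i\alpha}$ and $W\not\equiv0$ such that

$$
\sum_{(i,\alpha)\in\Lambda}\gamma_{i\alpha}\,\partial^\alpha g_i^h=W
\qquad\text{for every affine }h.
\tag{6}
$$

**Lemma 10.** *Suppose there is a certificate for every pattern sequence of length $k_0$ and every staircase of size $K+1$. Then, for all $h\in\mathcal H_p$,*

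$$
\mathbf P\big(\|T_\theta^{k_0}h-z^\star\|_2<B^\star\ \text{ and }\ \tau_\epsilon\le\Phi_K-t\big)\le Ce^{-t/C}.
$$

*Proof.* The indices of the $K+1$ largest $t_{i\alpha}$, with ties broken by a fixed rule, form a staircase. Its elements have $|\alpha|\le K$. Split the event according to this staircase and the first $k_0$ patterns. There are at most $C$ parts, so it suffices to bound one part $S$, with labels $(\mathbf D,\Lambda)$.

On $S$, the residual at step $k_0+\tau_\epsilon+1$ is at most $\epsilon$. For $(i,\alpha)\in\Lambda$ we also have $\tau_\epsilon\le t_{i\alpha}-t$. Therefore (4) gives

$$
|v_i^T(U_{\mathbf D}h+V_{\mathbf D}q)|\le C\bar\rho^{\,t}p^{-|\alpha|}
\qquad\text{on }S,\ \text{ for }(i,\alpha)\in\Lambda.
\tag{7}
$$

Apply Lemma 9, with $N\ge K$, to the span of all $g_i^{\tilde h}$ with $\tilde h$ affine. For $\eta\in(0,1]$, divide $\Theta$ into cubes of side $\Delta\asymp\eta^N/p$, small enough for that lemma.

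If all the points $\theta\pm d\Delta e_l$ lie in the same cell as $\theta$, then by convexity that cell contains the whole grid cube of $\theta$. Each axis-parallel line meets at most $p$ cells, so this test fails on a set of measure at most $2d^2p\Delta\le C\eta$. Discard the cubes on which $h$ is not affine, and those in which $S$ fills a fraction less than $\eta$. This discards at most $C\eta$ of the measure of $S$.

On each remaining cube, (7) and Lemma 9 give

$$
|\partial^\alpha g_i^h|\le C\eta^{-N}(p\Delta)^{-|\alpha|}\bar\rho^{\,t}
\le C\eta^{-N(K+1)}\bar\rho^{\,t}.
$$

By (6), the same bound holds for $|W|$. Choose $\eta=\bar\rho^{\,t/(2N(K+1))}$. Then

$$
|S|\le C\eta+|\{|W|\le C\bar\rho^{\,t/2}\}|\le Ce^{-t/C}.\qquad∎
$$

### A.3 Proofs of Theorem 1, Corollary 2 and Theorem 3(a)

*Proof of Theorem 1.* Small perturbations preserve regularity and the active set. We show that almost every perturbation has certificates for all pattern sequences and all staircases of size $K+1$.

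First fix $\mathbf D$, of length $k_0$, and a point $\theta_0$. We claim that the matrix with rows $v_i^TV_{\mathbf D}(\theta_0)$ has rank $r$ for all but finitely many $\sigma$.

Follow $\mathbf D$ from $z=0$, and put $u=J(z^{k_0}-q)$. Then

$$
(I-G)V_{\mathbf D}q=D(Mu+q)+(I-D)u.
$$

The map $\Gamma e=(e_x-\sigma A_{\mathcal I}^Te_{\mathcal I},\,e_{\mathcal A})$ has kernel (3) for the perturbed family. Since $v_i^T(I-G)=(1-\lambda_i)v_i^T$, the rank in question is the rank of

$$
q\mapsto\Gamma\big(D(Mu+q)+(I-D)u\big).
$$

This map is defined for every real $\sigma$ and is rational in $\sigma$. At $\sigma=0$ it equals $(c,b)\mapsto((I+P)^{-k_0-1}c,\ b_{\mathcal A})$, which has rank $r$. This proves the claim.

Exclude the countably many exceptional values of $\sigma$ over all $\mathbf D$. By analyticity, each of these matrices then has rank $r$ on a dense open set of $\theta$.

Now fix $(\mathbf D,\Lambda)$. Affine maps have $K$ coefficients, and there are $K+1$ functionals $h\mapsto\partial^\alpha(v_i^TU_{\mathbf D}h)$. They are therefore linearly dependent over the fraction field of the analytic functions on $\Theta$. Clearing denominators gives analytic $\gamma_{i\alpha}$, not all zero and independent of $\tilde q$, for which (6) holds with

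$$
W=\sum_{(i,\alpha)\in\Lambda}\gamma_{i\alpha}\,\partial^\alpha\big(v_i^TV_{\mathbf D}(q+\tilde q)\big).
$$

Choose $\theta_1$ where the rank is $r$ and some $\gamma_{i\alpha}$ is nonzero. Using a local analytic right inverse and truncating its Taylor series, we can prescribe all derivatives up to order $K$ of the functions $v_i^TV_{\mathbf D}\tilde q$ at $\theta_1$, with a complex polynomial $\tilde q$ of degree at most $K$.

Thus $W(\theta_1)$ is a nonconstant affine function of $\tilde q$. Taking real and imaginary parts shows that it remains nonconstant on real polynomials. So it is nonzero for almost every $\tilde q$. There are countably many pairs $(\mathbf D,\Lambda)$, and hence almost every perturbation has all the certificates.

Finally, the continuous functions $\|T_\theta^kz-z^\star(\theta)\|_2$ decrease to zero on the compact set $\{(\theta,z):\|z-z^\star(\theta)\|_2\le B\}$. By Dini's theorem, they are all below $B^\star$ at some common time $k_0$. Lemma 10 applies. ∎

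*Proof of Corollary 2.* There are $\binom{\kappa+d}{d}\ge K+1$ multi-indices with $|\alpha|\le\kappa$. Using a slowest mode gives

$$
\Phi_K\ge\frac{\log(1/\epsilon)-\kappa\log p}{\log(1/\rho)}.
$$

Integrate the tail bound of Theorem 1 over $t$. Minimality of $\kappa$ gives $\kappa^d/d!\le\binom{\kappa-1+d}{d}\le K$. The two special values follow from the definition. ∎

*Proof of Theorem 3(a).* Take $k_0=0$, so that $g_i^h=v_i^T(h-z^\star)$. Since $A$ is constant, the kernel (3) is a constant complement of $\mathcal E$. Every affine $h$ can therefore be replaced by an $\mathcal E$-valued affine map without changing any $g_i^h$.

For a staircase of size $2r+1$, form a square matrix with rows indexed by $(i,j)\in\Lambda$. Its first $2r$ columns contain $\partial^j(v_i^Th)$ for a basis of the $\mathcal E$-valued affine maps. Its last column contains $\partial^j(v_i^Tz^\star)$. By (1), this matrix is nonsingular. The cofactors of its last column give a certificate, with $W$ equal to minus the determinant. Apply Lemma 10. ∎

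### A.4 Proofs of Theorem 3(b), (c) and Corollary 5

*Choosing the orders.* For part (b), set $\Phi=\Phi_{2r}(\theta;p,\epsilon)$ and

$$
\nu_i(\theta)=\#\{j\ge0:t_{ij}>\Phi\}.
$$

For part (c), set $\Phi=\Phi_r(\theta;p,p\epsilon)$, which is the $(r+1)$-th largest of the $t_{ij}$ with $j\ge1$, and

$$
\nu_i(\theta)=1+\#\{j\ge1:t_{ij}>\Phi\}.
$$

In both cases $|\nu|\le2r$ and $t_{i\nu_i}\le\Phi$. Conjugate eigenvalues receive equal orders, so the minimum-norm solution of (2) is real. In case (c), every $\nu_i\ge1$, so $h_0\in\mathcal E\cap\ker G=\{0\}$.

The vector $\nu(\theta)$ depends only on the ordering of finitely many $t_{ij}$. Each comparison either is constant in $\theta$ or compares a ratio $a_i/a_{i'}$ with a constant. This ratio is analytic, so it is either constant or strictly monotone on each of finitely many intervals. Hence, apart from endpoints, $\Theta$ splits into at most $C$ intervals on which $\nu$ is constant. This bound is independent of $p$ and $\epsilon$.

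*An ideal predictor.* Let $\omega\ge2$ be an integer, and divide each interval into $\omega$ equal cells. On a cell $[\theta_-,\theta_-+\Delta)$, define a state $(u,\varphi)$. Here $u=(\theta-\theta_-)/\Delta$, and $\varphi(X)$ is the Taylor polynomial of degree $2rL-1$ at $X=0$ of

$$
X\mapsto h_{\theta_-+\Delta X,\,\nu}(\theta).
$$

Its error on $[0,1]$ is $O(\omega^{-2rL})$. We store $\varphi$ by its coefficients, so the state is an affine function of $\theta$ on each cell.

Now apply the following update $L-1$ times:

$$
j=\lfloor\omega u\rfloor,\qquad
(u,\varphi(X))\mapsto\big(\omega u-j,\ \varphi((j+X)/\omega)\big).
$$

Output $h(\theta)=\varphi(0)$. Each update extracts one digit of $u$, so

$$
h(\theta)=h_{\xi,\nu(\theta)}(\theta)+O(\omega^{-2rL})
\qquad\text{for some }\xi\text{ with }0\le\theta-\xi\le\omega^{-L}.
\tag{8}
$$

*Realization by a network.* Each of the $L$ stages selects one of $O(\omega)$ affine maps $F_j$ by comparing a scalar $u$ with thresholds $u_j$. In the first stage, this scalar is $\theta$. Away from the thresholds, the stage computes

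$$
F_0+\sum_j(F_j-F_{j-1})\,\mathbf 1\{u>u_j\}.
$$

We have $y=y_+-(-y)_+$, and

$$
y\,\mathbf 1\{u>u_j\}=\big(y+Y(u-u_j)\big)_+-\big(Y(u-u_j)\big)_+
\qquad\text{if }Y|u-u_j|\ge|y|.
$$

Thus each stage needs one hidden layer of width at most $C_1\omega$.

As $Y\to\infty$, the probability that the network differs from the ideal predictor tends to zero. The right-hand side of the last identity always has magnitude at most $|y|$, so the network output is also bounded independently of $Y$. Take $\omega=\lfloor w/C_1\rfloor$, so that $\omega^L\asymp p$.

*The iteration count.* Wherever (8) holds, (2) and Taylor's theorem give

$$
\|h-z^\star\|_2\le\|h_0\|_2+C/p,
\qquad
|v_i^T(h-z^\star)|\le Cp^{-\nu_i}.
$$

For large $w$, the first bound is below $B^\star$ in both cases (b) and (c). Since $t_{i\nu_i}\le\Phi$, equation (4) gives

$$
\ell_\theta(T_\theta^kh(\theta))\le C\epsilon\,\bar\rho^{\,k-\max\{\Phi,0\}}
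\qquad\text{for }k\ge\max\{\Phi,1\}.
\tag{9}
$$

This proves both parts. ∎

*Proof of Corollary 5.* For the upper bound, take $\epsilon=\max_\theta\Psi$. Then $\Phi_{2r}\le k$, and (9) applies outside the exceptional set. The contribution of that set to the risk tends to zero as $Y\to\infty$, because the outputs stay bounded.

For the lower bound, choose a constant $t$ for which the bound in Theorem 3(a) is at most $1/4$. Put

$$
\epsilon=\big(\min_{i,\theta}|\lambda_i|\big)^t\min_\theta\Psi.
$$

Then $\Phi_{2r}\ge k+t$ everywhere. The loss after $k$ steps therefore exceeds $\epsilon$ with probability at least $1/4$. ∎

### A.5 Proof of Proposition 4

**Lemma 11.** *Let $S(\theta)=S_0+\theta ff^T$ be an $r\times r$ matrix, and put*

$$
\chi(\mu)=\det(\mu I-S_0),\qquad
v(\mu)^T=f^T\operatorname{adj}(\mu I-S_0),\qquad
\psi(\mu)=v(\mu)^Tf.
$$

*Suppose $\chi$ and $\psi$ are coprime, and $S(\xi)$ has distinct nonzero eigenvalues. Let $q$ be affine and suppose $z^\star=-S^{-1}q$ is not affine. Then the left eigenvectors $v_i$ of $S$ satisfy $v_i^Tf\ne0$, and (1) holds at $\xi$ for affine $h$ with values in $\mathbf C^r$.*

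*Proof.* The characteristic polynomial of $S(\theta)$ is $\chi-\theta\psi$. For an eigenvalue $\mu_i(\theta)$, coprimality gives $\psi(\mu_i)\ne0$ and $\theta=\chi(\mu_i)/\psi(\mu_i)$. In particular, $\mu_i'(\xi)\ne0$. Moreover,

$$
v(\mu)^T(\mu I-S(\theta))=(\chi(\mu)-\theta\psi(\mu))f^T,
$$

so we may take $v_i=v(\mu_i)$.

For $h=h_0+\theta h_1$, define the polynomial $Q_h=\psi\,v^Th_0+\chi\,v^Th_1$. It has degree at most $2r-1$, and

$$
\psi(\mu_i)\,v_i^Th=Q_h(\mu_i),
\qquad
\mu_i\psi(\mu_i)\,v_i^T(h-z^\star)=\mu_iQ_h(\mu_i)+Q_q(\mu_i).
$$

The orders in (1) are therefore the multiplicities of the distinct points $\mu_i(\xi)$ as roots of $Q_h$ and of $\mu Q_h+Q_q$. These polynomials have degrees at most $2r-1$ and $2r$. Since the $v_i$ form a basis, the first vanishes identically only if $h=0$. The second vanishes identically only if $h=z^\star$, which is excluded. ∎

*Proof of Proposition 4.* Fix an active set of size $a\le n$. The formulas for $G$ and $z^\star=Zq$ make sense for complex data, without sign conditions.

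Consider the set of complex segments and points $\xi$ such that $I+M(\xi)$ and $I-G(\xi)$ are invertible, $G(\xi)$ has $r$ distinct nonzero eigenvalues, and (1) holds at $\xi$. This set is open in the Euclidean topology. It is also constructible, by Chevalley's theorem: the finitely many Taylor coefficients of eigenpairs that enter (1) are specified by polynomial equations. If the set is nonempty, its complement is therefore contained in the zero set of a nonzero polynomial.

To exhibit a point in the set, take $\xi=0$ and

$$
A_{\mathcal I}=0,\qquad
A_{\mathcal A}=[\operatorname{diag}(1,\dots,a)\ \ 0],\qquad
P(\theta)=\operatorname{diag}(1,\dots,n)+\theta\mathbf 1\mathbf 1^T.
$$

Let $S$ be the restriction of $M$ to $\mathcal E$. Then $G=\operatorname{diag}((I+S)^{-1},0)$ and $z^\star_{\mathcal E}=-S^{-1}q_{\mathcal E}$. With $f=(\mathbf 1,0)$,

$$
\frac{\psi(\mu)}{\chi(\mu)}
=\sum_{l\le a}\frac{\mu}{\mu^2-l\mu+l^2}+\sum_{a<l\le n}\frac1{\mu-l}.
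$$

This function has $r$ distinct poles, none equal to $0$ or $-1$. Hence $\chi$ and $\psi$ are coprime, and the eigenvalue conditions hold.

Since $S^{-1}$ is not constant, there is a vector $q_0$ for which $S^{-1}q_0$ and $\theta S^{-1}q_0$ are not both affine. Choose $q_{\mathcal E}$ accordingly and apply Lemma 11.

For almost every real segment, the nonzero polynomial above remains nonzero as a polynomial in $\xi$, so it has finitely many roots. Take the union over the finitely many active sets. ∎

### A.6 Proof of Theorem 6

Choose $n$ and $\gamma$ with $1/n+2\gamma^2\le\delta$. Put

$$
z^\circ=(\mathbf 1,\mathbf 1),\qquad
e=(\Sigma^{-1}f,\Sigma^{-1}f),\qquad
g=f^T\Sigma^{-1}f.
$$

The solution is $x^\star=\mathbf 1+\sigma P^{-1}f\ge\mathbf 1$. All constraints are inactive, so $r=n$, $B^\star\ge1$, and

$$
z^\star=(x^\star,x^\star)=z^\circ+\frac{\sigma}{1+g\theta}\,e.
\tag{10}
$$

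By strict interlacing, $P(\theta)$ has distinct eigenvalues $\pi_1<\dots<\pi_n$. Let $\zeta_i$ be the eigenvectors. A direct computation gives $G(z_1,z_2)=(u,u)$ with $u=(2I+P)^{-1}(z_1+z_2)$. Hence

$$
\lambda_i=\frac{2}{2+\pi_i},\qquad v_i=(\zeta_i,\zeta_i).
$$

We have $\pi_1\le P_{11}\le2\gamma^2$ and $\pi_2\ge2$. Therefore $a_1\le\gamma^2$ and $a_2\ge\log2$.

For $\mathcal E$-valued $h$, we have $v_i^T(h-z^\star)=\zeta_i^T(h_x-2x^\star)$. Apply Lemma 11 with $S=P$ and $q=2c$. Coprimality holds because $\psi/\chi=\sum_lf_l^2/(\mu-\Sigma_{ll})$ has $n$ distinct poles. Thus the segment is regular and normal. The lemma also gives

$$
v_1^Te=2(1+g\theta)\,\zeta_1^Tf/\pi_1\ne0\qquad\text{on }\Theta.
\tag{11}
$$

By (10), $B_0$ is proportional to $\sigma$. Choose $\sigma$ so small that $B_0<1$ and $\|z^\circ-z^\star\|_2^2\le\delta/2$ on $\Theta$. Part (a) follows from (4), (10) and (11).

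For (b), note that $t_{1j}\le0$ when $j\ge2n$. At most $2n$ of the $t_{ij}$ therefore exceed $t_{2,0}$, and

$$
\Phi_{2n}\le t_{2,0}=(a_1/a_2)\,k_\epsilon\le2\gamma^2k_\epsilon\le\delta k_\epsilon.
$$

Apply Theorem 3(b).

For (c), let $h$ be a regression network. Composing its output layer with the orthogonal projection onto the line $z^\circ+\mathbf Re$ preserves the architecture. It strictly reduces the error wherever $h$ is off that line. By optimality and continuity, $h=z^\circ+\phi(\theta)e$, where $\phi$ has at most $p$ affine pieces.

On each piece, $\phi-\sigma/(1+g\theta)$ is uniformly strongly concave. Its absolute value is therefore at most $x$ on a set of length at most $C\sqrt x$. Summing over the pieces and using (11),

$$
|v_1^T(h-z^\star)|\ge C^{-1}p^{-2}
$$

with probability at least $1-\delta/2$.

Comparison with the constant network $z^\circ$ gives $\mathbf E\|h-z^\star\|_2^2\le\delta/2$. So $\|h-z^\star\|_2<1$ with probability at least $1-\delta/2$. On the intersection of these two events, (4) yields

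$$
\ell_\theta(T_\theta^kh(\theta))\ge C^{-1}\rho^kp^{-2}\qquad\text{for all }k\ge0.
\tag{12}
$$

Hence $\tau_\epsilon\ge(1-1/n)k_\epsilon-C$, which proves (c).

For (d), we have $\Psi\le\max\{\lambda_2^k,p^{-2n}\}\le2\cdot2^{-k}$, so Corollary 5 gives the upper bound. The lower bound follows from (12), because $\rho^k\ge2^{-2\gamma^2k}$ and $p^{-2}\ge2^{-k/n}$. ∎

### A.7 Proof of Proposition 7

Let $\mathcal C$ consist of the multi-indices with $|\alpha|<\kappa$ such that some $\alpha_l=0$ or $\sum_ll\alpha_l\equiv0\pmod{d+1}$. Then

$$
n:=|\mathcal C|\le\kappa^d/(d+1)!+O(\kappa^{d-1}).
$$

If $|\alpha|<\kappa$ and $\alpha\notin\mathcal C$, its residue is some $l\in\{1,\dots,d\}$, and $\alpha-e_l\in\mathcal C$. With $v(\theta)=(\theta^\alpha)_{\alpha\in\mathcal C}$, every polynomial of degree less than $\kappa$ is therefore $v^Th$ for some affine $h$.

List $\alpha=0$ first, so that the first entry of $v$ is $1$. The Householder reflection $O(\theta)$ taking $e_1$ to $-v/\|v\|_2$ is then analytic. Set $P=O\operatorname{diag}(1,\dots,n)O$. Then $G=(I+P)^{-1}$ has eigenvalues $1/2,1/3,\dots,1/(n+1)$, and $v$ is its slowest eigenvector.

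On each cube of the grid of side $1/p$, choose $h$ so that $v^Th$ is the Taylor polynomial of $v^Tz^\star$ of degree $\kappa-1$ at the center. The coefficients of $h$ can be chosen bounded independently of $p$. By (4), the residual after $k\ge1$ steps is at most

$$
C\max\{2^{-k}p^{-\kappa},\,3^{-k}\}.
$$

Since $1-\log2/\log3>1/3$, the first term determines the iteration bound when $\epsilon\le p^{-3\kappa}$. ∎
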